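\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tri}{\triangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\Exc}{\operatorname{Exc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Robust classifiers where three classes meet]{On the regularity of solutions to adversarial training where three classes meet}
\author{Claude}
\date{Autonomous unpublished manuscript}

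\begin{document}

\begin{abstract}
We study the solutions of multiclass adversarial training in the agnostic setting, with the $0$-$1$ loss and Euclidean perturbations of size $\eps$. We prove that if three smooth class densities tie for the maximum at a nondegenerate point, then for small $\eps$ \emph{every} solution is smooth and has a differential of rank two on a nearby ball with radius of order $\sqrt\eps$. Its values there cover a disc in the probability simplex whose radius does not depend on $\eps$. Thus, already for three Gaussian classes in the plane, no optimal robust classifier is deterministic, is a finite mixture of deterministic classifiers, or takes only countably many values. The proof combines a regularity theorem, uniform in $\eps$ and based on an ellipticity that is absent for two classes, with a topological obstruction for the limiting total variation problem.
\end{abstract}

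\maketitle

\section{Introduction}

Classifiers that are accurate on clean data can often be fooled by very small changes of their inputs \cite{GSS}. Adversarial training \cite{Madry} responds by charging the learner, at each data point, the worst loss over a ball of radius $\eps$. When the learner may use any Borel classifier, which is called the agnostic setting, the solutions of this problem are the robust counterparts of the Bayes classifier. They are the rules that an expressive model is trying to approximate, so it is natural to ask what they look like.

Without an adversary, it is optimal to predict the most likely label. With an adversary and two classes, there is still a deterministic optimal rule \cite{AFM,BGM}. For three or more classes one must allow probabilistic predictions. In that setting Garc\'ia Trillos, Jacobs and Kim \cite{GJK} established the existence of Borel solutions, related the problem to total variation minimization, and asked what regularity the solutions have. For finitely supported data the problem is a linear program and has a solution with finitely many values. Since the $0$-$1$ loss is linear and total variation favors flat regions, one might expect piecewise constant solutions for smooth data too. Regularity theory would then be a theory of interfaces.

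We show that this expectation fails wherever three classes meet in a nondegenerate way. Near such a point, every optimal classifier contains a patch on which its probabilities vary smoothly and fill a two-dimensional region of the simplex. This holds for all small budgets, and nothing is assumed about the data away from the point. Two facts explain it. First, the optimality conditions of adversarial training, which are degenerate for two classes, form an elliptic system when three classes are active. We turn this observation into a regularity theorem for arbitrary Borel solutions. Second, a triple junction carries a circulation that cannot be produced by maps whose derivative has rank one. This forces every solution into the elliptic regime.

\subsection{Organization of the paper}
Section \ref{sec:setup} introduces the model, states the results and reviews related work. Section \ref{sec:blowup} derives the total variation problem that governs a triple point and constructs the circulation. Section \ref{sec:comparison} develops the estimates behind the regularity theorem. The main results are proved in section \ref{sec:proofs}, and section \ref{sec:conclusion} lists open questions. The appendix compares the different models of adversarial training.

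\section{Set-up and main results}\label{sec:setup}

The feature space is $\R^d$, $d\ge2$, with the Euclidean distance, and the labels are $1,\dots,K$ with $K\geq 3$. We write $B_r(x)$ for open balls and $B_r=B_r(0)$. The data distribution is a tuple $\mu=(\mu_1,\dots,\mu_K)$ of positive Borel measures with total mass one. As in \cite{GJK}, the set of \emph{soft classifiers} is
\[
\F:=\Big\{f:\R^d\to[0,1]^K\ \text{Borel}\ :\ \sum_{i=1}^K f_i\le1\Big\}.
\]
A classifier is \emph{hard} if its components take only the values $0$ and $1$. Given a budget $\eps>0$ and a classifier $f$, we always write
\[
g_i(x):=\inf_{y\in B_\eps(x)}f_i(y).
\]
This function is upper semicontinuous. Likewise, $\tilde g$ is associated with $\tilde f$. The \emph{open-ball model} of adversarial training is
\begin{equation}\label{eq:AT}
\inf_{f\in\F}R^o_\eps(f),\qquad R^o_\eps(f):=1-\sum_{i=1}^K\int g_i\,d\mu_i .
\end{equation}
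The \emph{closed-ball model} uses closed balls and the completions of the $\mu_i$. In the \emph{distributionally robust (DRO) model}, the learner minimizes the supremum of $\sum_i\int(1-f_i)\,d\tilde\mu_i$ over all $\tilde\mu_i$ that can be coupled with $\mu_i$ within distance $\eps$.

\begin{definition}
A point $x_0$ is a \emph{nondegenerate triple point} of $\mu$ if near $x_0$ the $\mu_i$ have continuous densities $\rho_i$ and, after relabeling:
\begin{enumerate}
\item $\rho_1(x_0)=\rho_2(x_0)=\rho_3(x_0)>0$, and $\rho_j(x_0)<\rho_1(x_0)$ for $j\ge4$;
\item $\rho_1,\rho_2,\rho_3$ are $C^\infty$, and $\nabla(\rho_1-\rho_3)(x_0)$ and $\nabla(\rho_2-\rho_3)(x_0)$ are linearly independent.
\end{enumerate}
\end{definition}

This is the generic way for three regions of the Bayes classifier to meet. For example, three Gaussian classes with a common covariance, non-collinear means and arbitrary positive weights always have such a point. We let
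\[
\Tri:=\{b\in[0,1]^3:b_1+b_2+b_3=1\},\qquad V:=\{b\in\R^3:b_1+b_2+b_3=0\},
\]
and regard $\R^3$ as a subspace of $\R^K$ by appending zeros.

\subsection{Main results}

\begin{theorem}\label{thm:main}
Let $x_0$ be a nondegenerate triple point of $\mu$. There is $c>0$ such that for every $\eps\in(0,c)$ and every solution $f$ of \eqref{eq:AT} there is an open ball $B\subset B_{\sqrt\eps/c}(x_0)$, of radius at least $c\sqrt\eps$, on which the following hold.
\begin{enumerate}
\item $f$ is $C^\infty$, takes values in $\Tri$, and satisfies $f_1,f_2,f_3\ge c$. It is real analytic if $\rho_1,\rho_2,\rho_3$ are.
\item $\nabla f$ has rank two, the nonzero singular values of $\sqrt\eps\,\nabla f$ lie in $[c,1/c]$, and $f(B)$ contains a disc of radius $c$ in $\Tri$.
\item With $T_i(y):=y+\eps\nabla f_i(y)/|\nabla f_i(y)|$,
\begin{equation}\label{eq:system}
\rho_1(T_1)\det\nabla T_1=\rho_2(T_2)\det\nabla T_2=\rho_3(T_3)\det\nabla T_3 .
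\end{equation}
\end{enumerate}
\end{theorem}

The theorem concerns $f$ itself: we neither select a special solution nor modify it on a null set. The map $T_i^{-1}$ is the adversary's attack on class $i$, and \eqref{eq:system} says that the three attacked densities coincide.

\begin{corollary}\label{cor:range}
Suppose that the $\mu_i$ are absolutely continuous and that $\mu$ has a nondegenerate triple point. For all small $\eps$, the open-ball, closed-ball and DRO models have solutions, and all of these satisfy the conclusions of Theorem \ref{thm:main}. In particular, no solution is hard, is a convex combination of finitely many hard classifiers, or has countable range.
\end{corollary}

Theorem \ref{thm:main} rests on two results. The first is a regularity criterion. Since we will rescale the values of $f$, we call a Borel map $f:\R^d\to[0,\infty)^K$ with $\sum_if_i\le\Lambda$ a \emph{$\Lambda$-classifier}. Given $\eps\le1$ and densities $\rho_i$ on $B_3$, we say that $f$ is \emph{optimal in $B_2$} if $\sum_i\int(\tilde g_i-g_i)\rho_i\le0$ for every $\Lambda$-classifier $\tilde f$ that equals $f$ outside $B_2$.

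\begin{theorem}\label{thm:reg}
Let $P_1,P_2,P_3\in\R^d$ sum to zero and span a plane, and put $n_i:=P_i/|P_i|$. For $\theta\in(0,1)$ and $\kappa>0$ there is $\delta_*=\delta_*(d,P,\theta,\kappa)>0$ with the following property. Let $0<\eps\le\delta_*$. Let $\rho_1,\rho_2,\rho_3$ be smooth with $\|\rho_i-1\|_{C^{d+4}(B_3)}\le\delta_*\eps$, and let $0\le\rho_j\le\theta$ for $j\ge4$. Let $p=(p_1,p_2,p_3)$ be affine, with $\nabla p_i=P_i$, $\sum_ip_i=\Lambda$, and $p_i\ge1$ on $B_2$. Suppose that the $\Lambda$-classifier $f$ is optimal in $B_2$ and
\begin{equation}\label{eq:small}
\int_{B_1}\bigg[\sum_{i=1}^3|f_i(y)-p_i(y)|+\frac1\eps\Big(\Lambda-\sum_{i=1}^3g_i(y+\eps n_i)\Big)\bigg]dy\le\delta_* .
\end{equation}
Then on $B_{1/2}$ the map $f$ is $C^\infty$, satisfies $f_1+f_2+f_3=\Lambda$ and \eqref{eq:system}, and is within $\kappa$ of $p$ in $C^3$. It is real analytic there if $\rho_1,\rho_2,\rho_3$ are.
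\end{theorem}

The second term in \eqref{eq:small} is nonnegative almost everywhere. It is a nonlocal version of $\sum_i(|\nabla f_i|-n_i\cdot\nabla f_i)$, which measures the tilt of the level sets. It is essential that $\delta_*$ depends on neither $\eps$ nor $\Lambda$.

The second result concerns the problem that appears at scale $\sqrt\eps$. Given linear functions $\ell_1,\ell_2,\ell_3$ on $\R^d$ and $F\in BV_{\rm loc}(\R^d;\Tri)$, set
\begin{equation}\label{eq:TV}
\mathcal E(F;\Omega):=\sum_{i=1}^3\Big(|DF_i|(\Omega)-\int_\Omega\ell_iF_i\,dx\Big).
\end{equation}
We call $F$ a \emph{local minimizer} if $\mathcal E(F;\Omega)\le\mathcal E(\tilde F;\Omega)$ for every bounded open $\Omega$ and every $\tilde F\in BV_{\rm loc}(\R^d;\Tri)$ that equals $F$ outside a compact subset of $\Omega$. We denote by $\nabla F$ the density of the absolutely continuous part of $DF$.

\begin{theorem}\label{thm:TV}
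If $\ell_1-\ell_3$ and $\ell_2-\ell_3$ are linearly independent, then for every local minimizer $F$ of \eqref{eq:TV} the matrix $\nabla F$ has rank two on a set of positive Lebesgue measure.
\end{theorem}

\subsection{Discussion and literature review}

For two classes, the existence of optimal hard classifiers and the relations between the models were studied in \cite{AFM,PJ,BGM,GJK}. The paper \cite{BGM} introduced the total variation viewpoint and constructed solutions with regular decision boundaries. The binary analog of \eqref{eq:system}, a single equation along the decision boundary, was derived in \cite{GM}. The small-budget limit of the binary regularizer was identified in \cite{BS}, and Proposition \ref{prop:blowup} below is a result of the same kind. Morris, Murray and Stinson \cite{MMS} recently proved that binary solutions stay within $O(\sqrt\eps)$ of a Lipschitz Bayes boundary, and they point to junctions as the new feature of the multiclass case.

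The multiclass problem was reformulated as a multimarginal optimal transport problem in \cite{GJKmot}. That soft classifiers can beat hard ones was shown for discrete distributions in \cite{GJKmot,Dai}. The gap was expressed through fractional and integral packings in \cite{Gnecco} for finite supports and in \cite{ZZYH} for countable supports. When the adversary pays a regular cost instead of obeying a budget, classifiers and dual potentials inherit regularity from that cost \cite{GG,KK}. In \eqref{eq:AT} the cost takes only the values $0$ and $\infty$, and the smoothness in Theorem \ref{thm:main} comes from optimality. We know of no earlier result that forces solutions of \eqref{eq:AT} to be smooth and nonconstant on an open set.

The first term of \eqref{eq:TV} is the relaxation of the minimal partition problem used in \cite{Zach}, and the continuum form of the multiway cut relaxation of \cite{CKR}. It is known not to be tight; see the discussion and the numerical experiments in \cite{CCP}. Theorem \ref{thm:TV} says that at a triple point no enlargement of the label set by finitely or countably many mixed labels makes it tight. The one-form in its proof is modeled on the translation invariants of polygons of Hadwiger and Glur \cite{HG}, which show that a triangle cannot be cut into parallelograms.

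Theorem \ref{thm:reg} belongs to the family of small-excess regularity theorems. Its closest relatives concern functionals of linear growth \cite{AG,Gm} and optimal transport maps \cite{DF,GO}, and the idea of mollifying at a scale that is a small power of the excess is taken from \cite{AG}. These results do not apply here, since our functional is nonlocal and each of its terms controls only derivatives along level sets. Our iteration alternates smoothing and correction steps in the manner of \cite{Moser}.

\section{Blow-up at a triple point and the total variation problem}\label{sec:blowup}

Throughout the paper, $\varphi$ is a fixed smooth radial probability density with compact support in $B_1$, and $\varphi_t:=t^{-d}\varphi(\cdot/t)$.

\subsection{The limit of rescaled solutions}\label{sec:rescale}

Take budgets $\eps_n\to0$ and corresponding solutions of \eqref{eq:AT}. Apply the change of variables $x\mapsto(x-x_0)/\sqrt{\eps_n}$ and normalize the densities so that the first three equal $1$ at the origin. We keep the names $f,g,\rho$ for the rescaled objects, omit the index $n$, and write $\eps=\sqrt{\eps_n}$ for the rescaled budget. There is $\theta\in(0,1)$ such that, on any compact set and for small $\eps$,
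\begin{equation}\label{eq:dens}
\rho_i=1+\eps\ell_i^\eps\quad(i\le3),\qquad\rho_j\le\theta\quad(j\ge4).
\end{equation}
The functions $\ell_i^\eps$ converge locally, with all derivatives, to linear functions $\ell_i$ that satisfy the hypothesis of Theorem \ref{thm:TV}. Put $\alpha_\eps:=(1-g_1-g_2-g_3)/\eps$.

\begin{proposition}\label{prop:blowup}
Along a subsequence, $(f_1,f_2,f_3)$ and $(g_1,g_2,g_3)$ converge in $L^1_{\rm loc}$ to a local minimizer $F$ of \eqref{eq:TV}, and $\alpha_\eps\,dx$ converges to $\sum_i|DF_i|$ against continuous functions with compact support.
\end{proposition}

\begin{proof}
Split $\alpha_\eps$ into the nonnegative parts $\alpha':=(1-\sum_{i\le K}g_i)/\eps$ and $\alpha'':=\sum_{j\ge4}g_j/\eps$. Let $w:\R^d\to\Tri$ be smooth, let $\eta\in C_c^\infty(\R^d;[0,1])$, and set $\tilde f:=(1-\eta)f+\eta w$. For $i\le3$,
\begin{align*}
\tilde g_i(x)-g_i(x)&\ge\inf_{y\in B_\eps(x)}\eta(y)\big(w_i(y)-g_i(x)\big)\\
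&\ge\eta(w_i-g_i)-\eps\big(\eta|\nabla w_i|+|\nabla\eta||w_i-g_i|\big)-C\eps^2,
\end{align*}
with the last line evaluated at $x$. For $j\ge4$ we have $\tilde g_j\ge(1-\eta-C\eps)g_j$. Also $\tilde g=g$ outside a compact set $Q$. Optimality and \eqref{eq:dens} give
\begin{multline}\label{eq:compare}
\int\eta\big(\alpha'+(1-\theta)\alpha''\big)+\sum_{i\le3}\int\eta\ell_i^\eps(w_i-g_i)\\
\le\sum_{i\le3}\int\big(\eta|\nabla w_i|+|\nabla\eta||w_i-g_i|\big)+C\eps\int_Q(1+\alpha'').
\end{multline}
As $\eps\alpha''\le1$, this shows that $\alpha_\eps$ is bounded in $L^1_{\rm loc}$. The last term of \eqref{eq:compare} therefore tends to zero.

For $y\in B_\eps(x)$ and $i\le3$ we have $0\le f_i(y)-g_i(x)\le\eps\alpha_\eps(x)$. Hence $f_i$, $g_i$ and $f_i*\varphi_\eps$ differ by at most $\eps\alpha_\eps$, and $|\nabla(f_i*\varphi_\eps)|\le C\alpha_\eps$. By compactness in $BV$, along a subsequence all three converge in $L^1_{\rm loc}$ to the components of some $F\in BV_{\rm loc}(\R^d;\Tri)$. We may also assume that $\alpha'dx$ and $\alpha''dx$ converge to measures $A'$ and $A''$.

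If $\xi$ is a smooth compactly supported vector field with $|\xi|<1$, then
\[
\int\eta\,\frac{f_i-g_i}\eps\ge\int\eta(x)\,\frac{f_i(x)-f_i(x-\eps\xi(x))}\eps\,dx\longrightarrow-\int F_i\dv(\eta\xi).
\]
Since $\alpha'\ge\sum_{i\le3}(f_i-g_i)/\eps$, it follows that $A'\ge\sum_i|DF_i|$. Now pass to the limit in \eqref{eq:compare}. By mollification, the resulting inequality holds for all $w\in BV_{\rm loc}(\R^d;\Tri)$. The choice $w=F$ gives $A'=\sum_i|DF_i|$ and $A''=0$. Choosing $w=F$ outside a compact set, and $\eta=1$ near that set, gives local minimality.
\end{proof}

\subsection{Two comparison estimates}

For the rest of this section, $F$ is a local minimizer as in Theorem \ref{thm:TV}, and indices are taken modulo $3$. Subtracting the same function from all $\ell_i$, we assume that $\ell_1+\ell_2+\ell_3=0$. We first show that a class is almost absent where it is unlikely.

\begin{lemma}\label{lem:far}
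Fix $A\ge1$ and let $S_j:=\{\ell_j\le-R\}\cap\overline{B}_{AR}$. For $R\ge1$,
\[
|DF_j|(S_j)+\int_{S_j}F_j\,dx\le CR^{d-3},
\]
with $C$ independent of $R$.
\end{lemma}

\begin{proof}
Take $j=3$ and $w:=F+F_3(\frac12,\frac12,-1)$. Then $\sum_i|Dw_i|=|D(F_1-F_2)|\le|DF_1|+|DF_2|$ and $\sum_i\ell_i(w_i-F_i)=-\frac32\ell_3F_3$. Let $\chi$ be a cutoff equal to $1$ on $S_3$ and supported in $\{\ell_3\le-R/2\}\cap B_{2AR}$, with $|\nabla\chi|\le C/R$. Comparing $F$ with $(1-\chi^2)F+\chi^2w$ gives
\[
\int\chi^2d|DF_3|+\frac{3R}4\int\chi^2F_3\le4\int\chi|\nabla\chi|F_3\le\frac R2\int\chi^2F_3+\frac8R\int|\nabla\chi|^2 .\qedhere
\]
\end{proof}

Next we show that the direction of $DF_i$ oscillates little at small scales. Let $\chi_0$ be a smooth radial cutoff equal to $1$ on $B_{1/2}$ and supported in $B_1$. For small $h>0$, let $k_h$ be the probability density proportional to $\exp(-\sqrt{1+|z/h|^2})\,\chi_0(z/\sqrt h)$. It is smooth, even, and supported in $B_{\sqrt h}$. It satisfies $\int|z|^2k_h\le Ch^2$ and $|\nabla k_h|\le k_h/h+h$. Define
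\begin{gather*}
F^h:=F*k_h,\qquad G_i:=\nabla F_i^h,\qquad a_i:=|DF_i|*k_h+h^2,\\
\bar\nu_i:=G_i/a_i,\qquad e_i:=a_i-|G_i|,\qquad e:=e_1+e_2+e_3 .
\end{gather*}
Then $G_1+G_2+G_3=0$, $|\bar\nu_i|\le1$, $h^2\le e_i\le a_i$, and $a_i(1-|\bar\nu_i|^2)\le2e_i$.

\begin{lemma}\label{lem:tilt}
For every compact set $Q$ there is $C$ such that, for small $h$,
\[
\int_Qe\,dx\le Ch^2,\qquad|\nabla\bar\nu_i|\le\frac Ch\Big(\frac e{a_i+e}\Big)^{1/2}\quad\text{on }Q .
\]
\end{lemma}

\begin{proof}
Let $\eta$ be a smooth cutoff equal to $1$ near $Q$, with compact support in a ball $\Omega$. For small $z$ put $F^{(z)}(x):=F(x+\eta(x)z)$. By the change of variables formula, $z\mapsto\mathcal E(F^{(z)};\Omega)$ is smooth near $0$. Since $k_h$ is even,
\[
\int\mathcal E(F^{(z)};\Omega)k_h(z)\,dz\le\mathcal E(F;\Omega)+Ch^2 .
\]
The map $\tilde F:=\int F^{(z)}k_h(z)\,dz$ is a competitor for $F$. The measure $\int|DF_i^{(z)}|k_h(z)\,dz-|D\tilde F_i|$ is nonnegative, and on $Q$ it has density $e_i-h^2$. So $\mathcal E(F;\Omega)\le\mathcal E(\tilde F;\Omega)$ gives the first bound.

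Write $DF_i=\nu_i|DF_i|$. Differentiating the quotient $G_i/a_i$, we get
\[
\nabla\bar\nu_i(x)=\frac1{a_i(x)}\int\big(\nu_i(y)-\bar\nu_i(x)\big)\otimes\nabla k_h(x-y)\,d|DF_i|(y).
\]
Expanding the square shows that
\[
\int|\nu_i(y)-\bar\nu_i(x)|^2k_h(x-y)\,d|DF_i|(y)\le a_i(1-|\bar\nu_i|^2)\le2e_i .
\]
By the Cauchy--Schwarz inequality, $a_i|\nabla\bar\nu_i|\le h^{-1}(2a_ie_i)^{1/2}+Ch\le Ch^{-1}(a_ie_i)^{1/2}$ on $Q$. Finally, $e_i/a_i\le2e/(a_i+e)$.
\end{proof}

\subsection{A one-form that detects rank two}

Let
\[
\Theta(G):=|G_1|+|G_2|+|G_3|-2\max_i|G_i| .
\]
For three vectors that sum to zero, $\Theta$ is nonnegative and vanishes exactly when they are parallel. Fix a smooth nondecreasing function $\beta\geq0$ that vanishes exactly on $(-\infty,-\frac34]$. Since $|\bar\nu_1+\bar\nu_2+\bar\nu_3|^2\ge0$, at least one product $\bar\nu_i\cdot\bar\nu_j$ with $i\ne j$ is at least $-\frac12$. Identifying vectors with one-forms, we can therefore define
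\[
\psi_k:=\frac{\beta(\bar\nu_{k+1}\cdot\bar\nu_{k+2})}{\sum_{l=1}^3\beta(\bar\nu_{l+1}\cdot\bar\nu_{l+2})},\qquad\omega:=\sum_{k=1}^3\psi_k\,(G_{k+2}-G_{k+1}).
\]
These are smooth, and $|\nabla\psi_k|\le C\sum_i|\nabla\bar\nu_i|$.

\begin{lemma}\label{lem:form}
For each $j$ we have $|\omega-G_{j+1}|\le C(a_j+e)$, with an absolute constant. On each compact set $Q$, for small $h$,
\[
|d\omega|\le\frac{C_Q}h\,e^{1/2}\big(\Theta(G)+e\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Taking the scalar product of $G_1+G_2+G_3=0$ with $\bar\nu_i$ gives
\begin{equation}\label{eq:alg}
a_i\le2e-\sum_{j\ne i}(\bar\nu_i\cdot\bar\nu_j)\,a_j .
\end{equation}
For the first claim, take $j=3$ by cyclic symmetry. We have
\[
\omega=G_1+(2\psi_1-\psi_2)G_3+\psi_3(G_2-2G_1).
\]
If $\psi_3\ne0$, then \eqref{eq:alg} gives $a_1\le2e+\frac34a_2+a_3$ and $a_2\le2e+\frac34a_1+a_3$. Thus $a_1+a_2\le16e+8a_3$, and the claim follows.

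For the second claim, fix a point of $Q$. Call $i$ \emph{central} if $\bar\nu_i\cdot\bar\nu_j>-\frac34$ for both $j\ne i$. If $1$ is central, then
\[
a_1\le2e+\tfrac34(a_2+a_3),\qquad|a_2-a_3|\le2e+\tfrac34a_1 .
\]
These imply $a_1\le C(a_j+e)$ for every $j$. They also imply that each of $a_2+a_3-a_1$, $a_1+a_3-a_2$ and $a_1+a_2-a_3$ is at least $a_1/4-3e$. The smallest of these three numbers is at most $\Theta(G)+e$, so $a_1\le C(\Theta(G)+e)$. By Lemma \ref{lem:tilt}, every central index $i$ satisfies
\begin{equation}\label{eq:central}
a_i\sum_j|\nabla\bar\nu_j|\le\frac Ch(a_ie)^{1/2}\le\frac Ch\,e^{1/2}\big(\Theta(G)+e\big)^{1/2}.
\end{equation}

Now $d\omega=\sum_kd\psi_k\wedge(G_{k+2}-G_{k+1})$, with $\sum_kd\psi_k=0$ and with $d\psi_k=0$ wherever $\psi_k=0$. If only one $\psi_k$ is nonzero, then $d\omega=0$. If exactly two are nonzero, say $\psi_2$ and $\psi_3$, then $1$ is central and $d\omega=3\,d\psi_2\wedge G_1$. If all three are nonzero, then every index is central. In each case \eqref{eq:central} gives the bound.
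\end{proof}

\section{Comparison with smooth classifiers}\label{sec:comparison}

In this section we work under the hypotheses of Theorem \ref{thm:reg}. The index $i$ ranges over $\{1,2,3\}$ and $j$ over $\{4,\dots,K\}$. Constants $c,C$ depend only on $d$, $P$ and $\theta$. We may assume that $\kappa$ is small and that $\delta_*\le\kappa$. Put $m:=d+4$, so that $H^m(\R^d)$ embeds in $C^3$. Write $\rho_i=1+\eps r_i$. We multiply $r_i$ by a fixed cutoff equal to $1$ on $B_{5/2}$ and extend it by zero, which does not affect optimality in $B_2$.

The aim is to show that a smooth map that approximates $f$ well can be replaced by one that approximates it much better on a slightly smaller ball.

\subsection{Reference maps and ellipticity}

A \emph{reference map} is a map $q=p+w$ with $w\in H^m(\R^d;V)$ and $\|w\|_{H^m}\le\kappa$. Let $\Pi$ be the orthogonal projection of $\R^3$ onto $V$. We associate with $q$ the quantities
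\begin{gather*}
\nu_i:=\frac{\nabla q_i}{|\nabla q_i|},\qquad T_i:=\mathrm{id}+\eps\nu_i,\qquad\lambda_i:=\rho_i(T_i)\det\nabla T_i,\\
\Res(q):=\eps^{-1}\Pi(\lambda_1,\lambda_2,\lambda_3).
\end{gather*}
Each $T_i$ is a diffeomorphism of $\R^d$, and $|\lambda_i-1|\le C\eps$. The equation $\Res(q)=0$ is the system \eqref{eq:system}. A point $\tilde y$ lies in $B_\eps(T_iy)$ exactly when $\nu_i(y)\cdot(\tilde y-y)>|\tilde y-y|^2/(2\eps)$. Taylor's formula therefore gives
\begin{align}
\tilde y\in\overline B_\eps(T_iy)\ &\Longrightarrow\ q_i(\tilde y)-q_i(y)\ge c|\tilde y-y|^2/\eps,\label{eq:growth}\\
q_i(\tilde y)-q_i(y)\ge C|\tilde y-y|^2/\eps>0\ &\Longrightarrow\ \tilde y\in B_\eps(T_iy).\label{eq:inside}
\end{align}

Let $\pi_i$ be the orthogonal projection of $\R^d$ onto $P_i^\perp$. No two of the $P_i$ are parallel, so for $\xi\ne0$ at most one $\pi_i\xi$ vanishes. By compactness,
\begin{equation}\label{eq:elliptic}
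|\xi|^2|b|^2\le C\sum_i|\pi_i\xi|^2|b_i|^2+C|\xi|^2|b_1+b_2+b_3|^2\qquad(\xi\in\R^d,\ b\in\mathbb C^3).
\end{equation}
This is where three classes are needed: for two classes the gradients are opposite and \eqref{eq:elliptic} fails.

\begin{lemma}\label{lem:resolvent}
Let $\|q-p\|_{H^m}\le\kappa/2$ and $M\ge1$. Let $\bar u\in H^m(\R^d;V)$ and $S\in H^{m-2}(\R^d;V)$, and suppose that $\gamma:=\|\bar u\|_{H^m}+\|S\|_{H^{m-2}}\le c\kappa$. Then there is $z\in H^m(\R^d;V)$ with $\|z\|_{H^m}\le C\gamma\le\kappa/2$ and
\[
\Res(q+z)=\Res(q)-S+M(z-\bar u).
\]
\end{lemma}

\begin{proof}
We have
\[
\frac{\lambda_i-1}\eps=\frac{\det(I+\eps\nabla\nu_i)-1}\eps+r_i(T_i)\det(I+\eps\nabla\nu_i).
\]
The first term is a smooth function of $(\eps,\nabla w,\nabla^2w)$, also at $\eps=0$. It vanishes at $w=0$ and has linear part $|P_i|^{-1}\dv(\pi_i\nabla w_i)$. Let $Lw$ be the projection of these linear parts onto $V$, and let $\mathcal N(w):=\Res(p+w)-Lw$. Since $m-2>d/2$, the standard product and composition estimates in Sobolev spaces show that $\mathcal N:H^m\to H^{m-2}$ has Lipschitz constant at most $C(\kappa+\delta_*)$ on the ball of radius $\kappa$, uniformly in $\eps$.

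The symbol of $-L$ is symmetric on $V$, and at least $c|\xi|^2$ by \eqref{eq:elliptic}. So $M(M-L)^{-1}$ has norm at most $1$ on $H^m$, and $(M-L)^{-1}:H^{m-2}\to H^m$ has norm at most $C$. The equation to be solved is
\[
z=(M-L)^{-1}\big(M\bar u+S+\mathcal N(w+z)-\mathcal N(w)\big).
\]
For small $\kappa$, the contraction principle applies on $\{\|z\|_{H^m}\le\kappa/2\}$ and gives the stated bound.
\end{proof}

We measure the distance between $f$ and $q$ with the functions
\begin{gather*}
u_2:=f_2-q_2,\qquad u_3:=f_3-q_3,\qquad u_1:=-u_2-u_3,\\
v_i:=g_i\circ T_i-q_i,\qquad D:=-\sum_iv_i=\Lambda-\sum_ig_i\circ T_i .
\end{gather*}
Thus $u$ takes values in $V$, and $f_i-q_i\le u_i$ everywhere. The point $y$ lies on the boundary of $B_\eps(T_iy)$, so $g_i(T_iy)\le f_i(y)$ at Lebesgue points of $f_i$. Hence, almost everywhere,
\begin{equation}\label{eq:uvD}
u_i-v_i\ge0,\qquad\sum_i(u_i-v_i)=D,\qquad\sum_jg_j\le\Lambda-\sum_if_i\le D .
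\end{equation}
Let $\Psi(t):=\min\{t,t^2\}$. Then $\Psi(t+t')\le C(\Psi(t)+\Psi(t'))$, and $\Psi(t/s)\le s^{-2}\Psi(t)$ for $s\le1$. The \emph{excess} is
\[
\Exc(q,R):=\int_{B_R}\big(\Psi(|u|)+D/\eps\big)\,dy .
\]
We call $(y,\tilde y)$ an \emph{attack pair} for $q$ and the class $i$ if $\tilde y$ is the limit of points $y_n\in B_\eps(T_iy)$ with $f_i(y_n)\to g_i(T_iy)$. Every $y$ has at least one such partner, and always $|y-\tilde y|\le2\eps$.

\begin{definition}
Let $\delta>0$ be small, let $R\in[\frac12,1]$, and put $s:=\delta^{1/(50m)}$. The pair $(q,R)$ is \emph{$\delta$-good} if:
\begin{enumerate}
\item[(G1)] $\Exc(q,R)\le\delta^2$;
\item[(G2)] $\|\Res(q)\|_{H^{m-2}(B_R)}\le s^{50}$;
\item[(G3)] every attack pair with at least one member in $B_R$ has $|y-\tilde y|\le2s^2$;
\item[(G4)] either $\eps\le s^2$, or $g_j=0$ on $B_{R+\eps}$ for all $j\ge4$.
\end{enumerate}
\end{definition}

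For the rest of the section, $(q,R)$ is $\delta$-good and $\delta$ is smaller than a constant depending on $d,P,\theta,\kappa$.

\subsection{Pointwise bounds}

Once $\delta$ is small compared with $\eps$, integral bounds become pointwise bounds.

\begin{lemma}\label{lem:pointwise}
Suppose that $\eps\ge s^{50}$.
\begin{enumerate}
\item[(a)] Everywhere on $B_{R-s}$ we have $|f_i-q_i|\le s^{50}$ and $|u_i|\le s^{50}$.
\item[(b)] Attack pairs with a member in $B_{R-2s}$ have $|y-\tilde y|\le Cs^{25}$, and $|v_i|\le s^{50}$ on $B_{R-2s}$.
\item[(c)] If $s^3\le\eps\le s^2$, then $g_j=0$ on $B_{R-3s}$ for all $j\ge4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t:=\delta^{1/(d+1)}$, which is much smaller than $s^{50}=\delta^{1/(d+4)}$. Take $\tilde y\in B_{R-s}$ and $y\in B_{t/4}(\tilde y-tn_i)$. By \eqref{eq:inside}, $\tilde y\in B_\eps(T_iy)$, so $f_i(\tilde y)-q_i(\tilde y)\ge v_i(y)-Ct$. By (G1) and \eqref{eq:uvD}, $\int_{B_R}|v_i|\le C\delta$. Averaging over $y$ gives
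\[
f_i(\tilde y)-q_i(\tilde y)\ge-C(\delta t^{-d}+t)=-2Ct .
\]
The remaining bounds follow from $f_i-q_i\le u_i$ and $\sum_iu_i=0$.

(b) By (G3), both members of the pair lie in $B_{R-s}$. By (a),
\[
q_i(\tilde y)-s^{50}\le g_i(T_iy)\le q_i(y)+s^{50}.
\]
Both claims now follow from \eqref{eq:growth}.

(c) Suppose that $g_j(x_1)>0$ for some $x_1\in B_{R-3s}$. For $t\ge0$ let $O_t:=\{g_j>t\}+B_{\eps/2}$. Given a small $t>0$ and $2\eps\le\varrho\le s/2$, define $\tilde f$ by moving the amount $t$ from $f_j$ to $f_1$ on the set $\Omega:=\{f_j>t\}\cap B_\varrho(x_1)$. Then $g_j$ decreases by at most $t$, and only on $O_0\cap B_{\varrho+\eps}(x_1)$.

Let $y\in O_t\cap B_{\varrho-\eps}(x_1)$. Then $B_{\eps/2}(y)\subset\Omega$. On $B_\eps(T_1y)\setminus B_{\eps/2}(y)$, parts (a) and (b) and \eqref{eq:growth} give $f_1\ge g_1(T_1y)+c\eps-2s^{50}$. For small $t$ it follows that $\tilde g_1(T_1y)\ge g_1(T_1y)+t$. By optimality,
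\[
(1-C\eps)\,|O_t\cap B_{\varrho-\eps}(x_1)|\le\theta\,|O_0\cap B_{\varrho+\eps}(x_1)| .
\]
Let $t\downarrow0$. Since $O_0\supset B_{\eps/2}(x_1)$, iteration gives $|O_0\cap B_{(2k+1)\eps}(x_1)|\ge c(1+c)^k\eps^d$ for $k=\lfloor1/(4s)\rfloor$. For small $s$ this exceeds the volume of the ball, a contradiction.
\end{proof}

\subsection{Approximation by a smooth function}

The deficit $D$ controls the variation of $u_i$ along the level sets of $q_i$. Together with \eqref{eq:elliptic}, this makes the high frequencies of $u$ small.

\begin{lemma}\label{lem:smooth}
There is $\bar u\in H^m(\R^d;V)$ with
\[
\|\bar u\|_{H^m}\le s^{50},\qquad\int_{B_{R-2s}}\Psi(|u-\bar u|)\le Cs^7\delta^2 .
\]
\end{lemma}

\begin{proof}
Put $E:=\delta^2/s^2$.

\emph{Step 1: straightening the level sets.} Choose a linear map $J:V\to\R^d$ with $P_i\cdot Jb=b_i$, and let $\Phi:=\mathrm{id}+Jw$. This diffeomorphism is $C^1$-close to the identity, and $q=p\circ\Phi$. Let $\chi$ be a cutoff equal to $1$ on $B_{R-2s}$ and to $0$ outside $B_{R-s}$, with $|\nabla\chi|\le2/s$. Set $W:=(\chi u)\circ\Phi^{-1}$. For a large constant $A$, let
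\[
\mathcal B_i:=\{b\in\R^d:P_i\cdot b\ge A|b|^2/\eps\},
\]
which is a closed ball with radius comparable to $\eps$. We claim that there is $H\ge0$ with $\int H\le CE$ such that
\begin{equation}\label{eq:onesided}
W_i(Y)-W_i(Y+b)\le\eps H(Y)+2P_i\cdot b\qquad\text{for a.e. }Y\text{ and all }b\in\mathcal B_i .
\end{equation}

Let $b\neq0$, $y:=\Phi^{-1}(Y)$ and $\tilde y:=\Phi^{-1}(Y+b)$. Then $q_i(\tilde y)-q_i(y)=P_i\cdot b$, so $\tilde y\in B_\eps(T_iy)$ by \eqref{eq:inside}. Hence $u_i(\tilde y)\ge v_i(y)-P_i\cdot b\ge u_i(y)-D(y)-P_i\cdot b$. If $y\in B_R$, the left side of \eqref{eq:onesided} equals
\[
\chi(\tilde y)\big(u_i(y)-u_i(\tilde y)\big)+\big(\chi(y)-\chi(\tilde y)\big)u_i(y)\le D(y)+P_i\cdot b+C|b||u(y)|/s .
\]
Since $|b|\le C\eps$, the last term is at most $A|b|^2/\eps+C\eps\Psi(|u(y)|/s)$. So we take $H(Y):=D(y)/\eps+C\Psi(|u(y)|/s)$ in this case. If $y\notin B_R$, we take $H(Y):=0$. The left side of \eqref{eq:onesided} then vanishes unless $\tilde y\in B_{R-s}$. In that event $|b|\ge s/2$ and $\eps\ge cs$, so Lemma \ref{lem:pointwise}(a) bounds it by $s^{50}\le P_i\cdot b$. This proves the claim.

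\emph{Step 2: truncation.} Let $U_i$ be $W_i$ truncated to $[-1,1]$. It also satisfies \eqref{eq:onesided}, and $\|U\|_2\le C\delta$. We claim that
\begin{equation}\label{eq:trunc}
\eps\|U_i\|_\infty\le s^{50},\qquad\|W-U\|_1+\|U_1+U_2+U_3\|_2^2\le Cs^{50}E .
\end{equation}
If $\eps\ge s^{50}$, this follows from Lemma \ref{lem:pointwise}(a), which gives $U=W$. Otherwise the first bound is clear. For the second, let $Z:=(W_i-\frac12)_+$. Then $|\{Z>0\}|\le C\delta^2$ and, for $b\in\mathcal B_i$,
\[
Z(Y)-Z(Y+b)\le\eps H(Y)+C\eps\mathbf 1_{\{Z(Y)>0\}} .
\]
The left side has integral zero, so $\|Z-Z(\cdot+b)\|_1\le C\eps E$. The same bound holds for $Z:=(-W_i-\frac12)_+$, by estimating $Z(Y+b)-Z(Y)$ instead. Taking differences of elements of $\mathcal B_i$ extends it to all $|b|\le c\eps$. Thus $Z^*:=Z*\varphi_{c\eps}$ satisfies $\|Z-Z^*\|_1\le C\eps E$ and $\|\nabla Z^*\|_1\le CE$. By Sobolev's inequality,
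\[
\int(Z-\tfrac12)_+\le C\eps E+C\int(Z^*)^{\frac d{d-1}}\le C\eps E+CE^{\frac d{d-1}}\le Cs^{50}E .
\]
This bounds $\|W-U\|_1$. The bound on $\sum_iU_i$ follows because $\sum_iW_i=0$ and $|U_i|\le1$.

\emph{Step 3: tangential differences.} For $0<\sigma\le1$ let $U_i^\sigma:=U_i*\varphi_\sigma$ and $H^\sigma:=H*\varphi_\sigma$. If $\tau\perp P_i$ and $|\tau|\le c\eps$, then $\tau+C|\tau|^2P_i/\eps\in\mathcal B_i$. Mollifying \eqref{eq:onesided} and using $|\nabla U_i^\sigma|\le C/\sigma$, we get
\[
U_i^\sigma(Y)-U_i^\sigma(Y+\tau)\le\eps H^\sigma(Y)+\frac{C|\tau|^2}{\eps\sigma}.
\]
Now let $\tau\perp P_i$ satisfy $|\tau|\le\sigma$, and let $n\ge\sigma/(c\eps)$ be an integer. Applying the last bound to $n$ steps of $\tau/n$, in both directions, gives
\[
|U_i^\sigma(Y)-U_i^\sigma(Y+\tau)|\le\eps\sum_{k=0}^nH^\sigma(Y+k\tau/n)+\frac{C\sigma}{n\eps}.
\]
Given $t\in(0,2]$, take $n:=\lceil C'\sigma/(\eps t)\rceil$ with $C'$ large, so that the last term is at most $t/2$. By Markov's inequality, the left side exceeds $t$ on a set of measure at most $C(\sigma/t^2+\eps/t)E$. Integrate against $2t\,dt$ over $\delta^2\le t\le2\|U_i\|_\infty$. Smaller values of $t$ contribute at most $C\delta^4$, as the support is bounded. With \eqref{eq:trunc}, we obtain
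\begin{equation}\label{eq:tangential}
\|U_i^\sigma-U_i^\sigma(\cdot+\tau)\|_2^2\le C\big(\sigma\log(1/\delta)+s^{50}\big)E .
\end{equation}

\emph{Step 4: high frequencies.} Average \eqref{eq:tangential} over $\tau$ and use Plancherel's theorem. On the annulus $\mathcal A_\sigma:=\{1/(2\sigma)\le|\xi|\le1/\sigma\}$, the multiplier of convolution with $\varphi_\sigma$ is at least $\cos1$, and the average of $|e^{\mathrm i\xi\cdot\tau}-1|^2$ is at least $c|\pi_i\xi|^2/|\xi|^2$. By \eqref{eq:elliptic} and \eqref{eq:trunc},
\begin{equation}\label{eq:annulus}
\int_{\mathcal A_\sigma}|\widehat U|^2\le C\big(\sigma\log(1/\delta)+s^{50}\big)E .
\end{equation}

For the highest frequencies, we use \eqref{eq:onesided} and the vanishing integral of $U_i-U_i(\cdot+b)$ to get $\|U_i-U_i(\cdot+b)\|_1\le C(\eps E+|b|)$ for $b\in\mathcal B_i$. This extends to $|b|\le c\eps$ by writing $b=(b+3|b|n_i)-3|b|n_i$. It then extends to all $b$ by subdivision, because $E\le1$. So $\|U_i-U_i(\cdot+b)\|_2^2\le Cs^{50}E$ for $|b|\le\delta^3$, by \eqref{eq:trunc}. Averaging over these $b$ bounds $\int_{|\xi|\ge\delta^{-3}}|\widehat U|^2$ by $Cs^{50}E$. Adding \eqref{eq:annulus} over the $O(\log(1/\delta))$ dyadic annuli between $s^{-10}$ and $\delta^{-3}$, we conclude that
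\begin{equation}\label{eq:tail}
\int_{|\xi|\ge s^{-10}}|\widehat U|^2\le Cs^{10}E\log(1/\delta)\le s^7\delta^2 .
\end{equation}

\emph{Step 5: conclusion.} Let $\tilde u:=\Pi(U\circ\Phi)$ and $\bar u:=\tilde u*\varphi_{s^{20}}$. Then $\|\bar u\|_{H^m}\le Cs^{-20m}\delta=C\delta^{3/5}\le s^{50}$. Split $U$ at frequency $s^{-10}$. By \eqref{eq:tail}, $\tilde u$ is the sum of a function with squared $L^2$ norm at most $Cs^7\delta^2$ and a function whose gradient has $L^2$ norm at most $Cs^{-10}\delta$. Hence $\|\tilde u-\bar u\|_2^2\le Cs^7\delta^2$. Finally, $\chi u-\tilde u=\Pi((W-U)\circ\Phi)$ has $L^1$ norm at most $Cs^{48}\delta^2$ by \eqref{eq:trunc}.
\end{proof}

\subsection{Improving the reference map}

\begin{proposition}\label{prop:improve}
Suppose also that $R\ge\frac34$ and $\|q-p\|_{H^m}\le\kappa/2$. Then there is a reference map $q'$ with $\|q'-q\|_{H^m}\le Cs^{50}$ such that $(q',R-\sqrt s)$ is $(s\delta)$-good.
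\end{proposition}

\begin{proof}
Put $R':=R-\sqrt s$ and $M:=s^{-3}$. The scale associated with $s\delta$ is $s':=s^{1+1/(50m)}$. Take $\bar u$ from Lemma \ref{lem:smooth}. By (G2), the restriction of $\Res(q)$ to $B_R$ has an extension $S$ with $\|S\|_{H^{m-2}}\le Cs^{50}$. Let $z$ be given by Lemma \ref{lem:resolvent}, and set $q':=q+z$ and $h:=\bar u-z$. We mark with a prime the objects associated with $q'$. Then
\begin{equation}\label{eq:new}
\|z\|_{H^m}+\|h\|_{H^m}\le Cs^{50},\qquad u'=(u-\bar u)+h,\qquad\Res(q')=-Mh\ \text{ on }B_R .
\end{equation}

\emph{Step 1: properties (G3) and (G4).} The diffeomorphism $T_i^{-1}T_i'$ moves points by at most $Cs^{50}$, and $v_i'=v_i\circ T_i^{-1}T_i'+O(s^{50})$. Together with Lemma \ref{lem:pointwise}(b), this gives:
\begin{enumerate}
\item[(i)] attack pairs for $q'$ with a member in $B_{R-3s}$ have $|y-\tilde y|\le2s^3$ (this is automatic if $\eps\le s^3$);
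\item[(ii)] $\int_{B_{R-3s}}|v_i'|\le C$;
\item[(iii)] if $\eps>s^2$, then $D'\le Cs^{50}$ on $B_{R-3s}$.
\end{enumerate}
Since $s^3\le(s')^2$, property (G3) follows from (i). Property (G4) is trivial if $\eps\le s^3$. It follows from Lemma \ref{lem:pointwise}(c) if $s^3<\eps\le s^2$, and it is inherited from $(q,R)$ if $\eps>s^2$.

\emph{Step 2: moving $f$ toward $q'$.} Define
\[
\zeta_0(y):=\exp\big(-\dist(y,B_{R'})/s\big),\qquad\zeta:=(\zeta_0-\delta^4)_+ .
\]
Then $\zeta\ge\frac12$ on $B_{R'}$, and $\zeta$ is supported in $B_{R-5s}$. Since $q_i'>0$ on $B_2$, the map $f^t:=f+t\zeta(q'-f)$ is a competitor for $0<t<1$. For $x\in\R^d$ and $\tilde y\in B_\eps(x)$ we have
\[
f_i^t(\tilde y)-g_i(x)\ge t\,\zeta(\tilde y)\big(q_i'(\tilde y)-g_i(x)\big).
\]
Apply this at points where $f_i^t$ is within $t^2$ of its infimum over $B_\eps(x)$. As $t\downarrow0$, these points form a minimizing family for $f_i$. With $x=T_i'y$, we get
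\begin{equation}\label{eq:variation}
\liminf_{t\downarrow0}\frac{g_i^t(x)-g_i(x)}t\ge\inf_{\tilde y}\,\zeta(\tilde y)\big(q_i'(\tilde y)-q_i'(y)-v_i'(y)\big),
\end{equation}
where the infimum is over the attack pairs $(y,\tilde y)$ for $q'$.

By (i), the right side vanishes unless $y\in B_{R-4s}$. For such $y$ we have $l:=|\tilde y-y|\le\min\{s,2\eps\}$, so
\[
|\zeta(\tilde y)-\zeta(y)|\le C\zeta_0(y)\,l/s,\qquad\zeta(\tilde y)\ge\zeta_0(y)/3-\delta^4 .
\]
By \eqref{eq:growth}, the expression under the infimum in \eqref{eq:variation} is at least
\begin{equation}\label{eq:lower}
-\zeta v_i'-\zeta_0\Big(\frac{Cl|v_i'|}s-\frac{cl^2}\eps\Big)-C\eps\delta^4\ \ge\ -\zeta v_i'-C\eps\,\zeta_0\Psi(|v_i'|/s)-C\eps\delta^4 ,
\end{equation}
with all functions evaluated at $y$.

For $j\ge4$ we have $g_j^t(x)\ge(1-t\sup_{B_\eps(x)}\zeta)\,g_j(x)$. If $\eps>s^2$, these classes lose nothing, by (G4). If $\eps\le s^2$, then $\sup_{B_\eps(x)}\zeta\le\exp(s)(\zeta(x)+\delta^4)\mathbf 1_{B_R}(x)$. Since $\sum_jg_j\le\min\{D,D'\}$, in both cases
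\begin{equation}\label{eq:others}
\frac1t\sum_j\int(g_j-g_j^t)\rho_j\le\theta\exp(s)\int\zeta D'+C\eps\delta^4 .
\end{equation}

We now use the optimality of $f$, Fatou's lemma and the change of variables $x=T_i'y$. From \eqref{eq:variation}--\eqref{eq:others}, the bound $\zeta_0\le\zeta+\delta^4$ and (ii), we obtain
\begin{equation}\label{eq:opt}
-\sum_i\int\zeta\lambda_i'v_i'\le\theta\exp(s)\int\zeta D'+C\eps\sum_i\int\zeta\,\Psi(|v_i'|/s)+\frac{C\eps\delta^4}s .
\end{equation}

\emph{Step 3: property (G1).} By \eqref{eq:uvD} and \eqref{eq:new}, on $B_R$ we have
\[
-\sum_i\lambda_i'v_i'=\sum_i\lambda_i'(u_i'-v_i')-\eps\Res(q')\cdot u'\ge(1-C\eps)D'+\eps M\,h\cdot u' .
\]
On the support of $\zeta$ we also have $\eps\Psi(D'/s)\le sD'$. This follows from $\Psi(t)\le t$ if $\eps\le s^2$, and from $\Psi(t)\le t^2$ and (iii) otherwise. Since $|v_i'|\le|u'|+D'$,
\[
\eps\Psi(|v_i'|/s)\le C\eps s^{-2}\Psi(|u'|)+CsD' .
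\]
Insert these two bounds in \eqref{eq:opt}. Because $\theta<1$ and $\eps,s$ are small, the terms with $D'$ on the right can be absorbed:
\[
c\int\zeta\,\frac{D'}\eps+M\int\zeta\,h\cdot u'\le Cs^{-2}\int\zeta\,\Psi(|u'|)+\delta^3 .
\]
From $|h|\le1$ and $u'=(u-\bar u)+h$ we get
\[
h\cdot u'\ge\tfrac12|h|^2-\Psi(|u-\bar u|)\ge c\Psi(|u'|)-C\Psi(|u-\bar u|).
\]
As $M=s^{-3}$ is much larger than $s^{-2}$, the term with $\Psi(|u'|)$ on the right can be absorbed too. By Lemma \ref{lem:smooth},
\[
\Exc(q',R')\le CMs^7\delta^2+C\delta^3\le s^2\delta^2 .
\]

\emph{Step 4: property (G2).} We have $|h|^2\le C\Psi(|u'|)+C\Psi(|u-\bar u|)$, so $\|h\|_{L^2(B_{R'})}\le C\delta$. Interpolating with $\|h\|_{H^m}\le1$ gives
\[
\|\Res(q')\|_{H^{m-2}(B_{R'})}\le CM\delta^{2/m}=Cs^{97}\le(s')^{50}.\qedhere
\]
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Rank two in the total variation problem}

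\begin{proof}[Proof of Theorem \ref{thm:TV}]
We use the notation of section \ref{sec:blowup}. Suppose that $\nabla F$ has rank at most one almost everywhere, and write $DF=N|DF|$. Alberti's theorem \cite{Alberti} states that, for any $BV$ map, $N$ has rank one almost everywhere with respect to the singular part of $|DF|$. Hence $\Theta(N)=0$ holds $|DF|$-almost everywhere.

The function $\Theta$ is Lipschitz and positively $1$-homogeneous. So for every continuous matrix field $N'$,
\[
\Theta(G(x))\le\int\Big(|\Theta(N'(x))|+C|N(y)-N'(x)|\Big)k_h(x-y)\,d|DF|(y).
\]
Let $Q$ be compact and let $Q'$ be a compact neighborhood of $Q$. Since $|\Theta(N')|\le C|N-N'|$ holds $|DF|$-almost everywhere,
\[
\limsup_{h\to0}\int_Q\Theta(G)\le C\int_{Q'}|N-N'|\,d|DF| .
\]
The right side can be made arbitrarily small. Lemmas \ref{lem:tilt} and \ref{lem:form} and the Cauchy--Schwarz inequality now give
\begin{equation}\label{eq:closed}
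\int_Q|d\omega|\le\frac Ch\Big(\int_Qe\Big)^{1/2}\Big(\int_Q\big(\Theta(G)+e\big)\Big)^{1/2}\longrightarrow0\qquad\text{as }h\to0 .
\end{equation}

We show that $\omega$ nevertheless has nonzero circulation. Write $x=(x',x'')$, where $x'$ is the component in the plane spanned by the $\nabla\ell_i$. Let $R$ be large, $r\in[R,2R]$ and $|x''|\le R$. Consider the triangle $\{\ell_1,\ell_2,\ell_3\ge-r\}$ in the plane with this value of $x''$. Let $\Gamma_j$ be its side on $\{\ell_j=-r\}$, and let $X_j$ be the opposite vertex. For a suitable $A$ independent of $R$, all these triangles lie in $Q:=\overline B_{AR}$, and $\Gamma_j\subset S_j$.

Orient $\Gamma_j$ from $X_{j+1}$ to $X_{j+2}$, and put
\[
I:=\sum_j\int_{\Gamma_j}\big(a_j+F_j^h+e\big).
\]
The sides have length at least $1$, so $\sup_{\Gamma_j}F_j^h\le I$. Thus $F^h_k(X_l)\le I$ for $k\ne l$, and $F_k^h(X_k)\ge1-2I$. By Lemma \ref{lem:form},
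\[
\int_{\Gamma_j}\omega\le F_{j+1}^h(X_{j+2})-F_{j+1}^h(X_{j+1})+CI\le-1+CI .
\]
By Stokes' theorem, the integral of $|d\omega|$ over the triangle is at least $3-CI$. Averaging over $r$ and $x''$, we obtain
\[
3\le CR^{1-d}\sum_j\int_{S_j}(a_j+F_j^h)+C_R\int_Q\big(e+|d\omega|\big),
\]
with $C$ independent of $R$. Let $h\to0$. By \eqref{eq:closed} and Lemmas \ref{lem:far} and \ref{lem:tilt}, we get $3\le CR^{-2}$. This is false for large $R$.
\end{proof}

\subsection{The regularity criterion}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Define $s_k:=\delta_k^{1/(50m)}$ and $\delta_{k+1}:=s_k\delta_k$. Choose $\delta_0$ so small that the results of section \ref{sec:comparison} apply, that $\sum_k\sqrt{s_k}\le\frac14$, and that $C\sum_ks_k^{50}\le\kappa/2$. If $\delta_*$ is small enough, then $(p,1)$ is $\delta_0$-good. Indeed, (G1) follows from \eqref{eq:small}, (G2) from the bound on the $\rho_i$, and (G3) and (G4) from $\eps\le s_0^2$.

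Proposition \ref{prop:improve} now produces $\delta_k$-good pairs $(q^k,R_k)$ with $R_k\ge\frac34$, and $q^k-p$ converges in $H^m$. The limit reference map $q$ satisfies $\Res(q)=0$ on $B_{3/4}$ by (G2). For large $k$ we have $\eps\ge s_k^{50}$, so Lemma \ref{lem:pointwise}(a) shows that $f_i=q_i$ at every point of $B_{1/2}$, for $i\le3$. In particular $f_1+f_2+f_3=\Lambda$ there, and the other components vanish. Also $\|q-p\|_{C^3}\le C\kappa$, which is the required bound after renaming $\kappa$.

The principal part of the linearization of $\Res$ at $q$ is a small perturbation of $L$, so it is elliptic by \eqref{eq:elliptic}. A $C^3$ solution of a nonlinear second-order system with elliptic linearization is smooth if the system is smooth, and analytic if the system is analytic \cite[Chapter 6]{Morrey}. This completes the proof.
\end{proof}

\subsection{Solutions near a triple point}

\begin{proof}[Proof of Theorem \ref{thm:main}]
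The conclusion becomes weaker as $c$ decreases. If the theorem is false, there are therefore budgets $\eps_n<1/n$ and solutions for which it fails with $c=1/n$. Rescale as in section \ref{sec:rescale}, and pass to the subsequence and the limit $F$ given by Proposition \ref{prop:blowup}.

Almost every point $X$ has the following properties, with $P_i:=\nabla F_i(X)$ \cite[Theorem 3.83 and Proposition 3.73]{AFP}. First, as $r\to0$,
\begin{gather*}
r^{-d-1}\int_{B_r(X)}|F_i(x)-F_i(X)-P_i\cdot(x-X)|\,dx\to0,\\
r^{-d}\,|DF_i-P_i\,dx|(B_r(X))\to0 .
\end{gather*}
Second, $P_i=0$ if $F_i(X)=0$. By Theorem \ref{thm:TV} we can choose such an $X$ at which the $P_i$ span a plane. As they sum to zero, none of them vanishes, and so all $F_i(X)$ are positive. Fix a small $\kappa$, and take $\delta_*$ from Theorem \ref{thm:reg}.

For a small $r>0$, consider
\[
\hat f(y):=f(X+ry)/r,\qquad p_i(y):=F_i(X)/r+P_i\cdot y .
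\]
The map $\hat f$ is a $(1/r)$-classifier. For large $n$ it is optimal in $B_2$ for the budget $\eps/r$ and the densities $\rho_i(X+ry)$. For $i\le3$ these equal $1+(\eps/r)\,r\ell_i^\eps(X+ry)$. So the hypotheses of Theorem \ref{thm:reg} on the budget, the densities and $p$ hold if $r$ is small and then $n$ is large.

It remains to check \eqref{eq:small}. Its first term is small by the choice of $X$ and the convergence of $f$ to $F$. Its second term equals
\[
r^{-d}\int_{B_r(X)}\frac1\eps\Big(1-\sum_{i\le3}g_i(x+\eps n_i)\Big)dx,
\]
and the integrand is nonnegative almost everywhere in $\R^d$. Let $\chi$ be a smooth cutoff equal to $1$ on $B_r(X)$ and supported in $B_{2r}(X)$. By Proposition \ref{prop:blowup},
\begin{align*}
\int\frac\chi\eps\Big(1-\sum_{i\le3}g_i(\cdot+\eps n_i)\Big)&=\int\chi\alpha_\eps+\sum_{i\le3}\int g_i\,\frac{\chi-\chi(\cdot-\eps n_i)}\eps\\
&\longrightarrow\sum_{i\le3}\int\chi\,d\big(|DF_i|-n_i\cdot DF_i\big).
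\end{align*}
The limit is at most $2\sum_i|DF_i-P_i\,dx|(B_{2r}(X))=o(r^d)$.

Thus Theorem \ref{thm:reg} applies, for one fixed $r$ and all large $n$. On $B_{1/2}$ the map $\hat f$ is smooth, satisfies \eqref{eq:system}, and is within $\kappa$ of $p$ in $C^3$. If $\kappa$ is small, then $\hat f_i\ge\frac12$ for $i\le 3$, and $\nabla\hat f$ has rank two with singular values close to those of $\nabla p$. By the inverse function theorem on the plane spanned by the $P_i$, the set $\hat f(B_{1/2})$ contains a disc whose radius depends only on $P$.

In the original variables, $B_{1/2}$ is the ball with center $x_0+\sqrt{\eps_n}X$ and radius $r\sqrt{\eps_n}/2$. All conclusions of the theorem hold on this ball with a constant independent of $n$. This contradicts the choice of the sequence.
\end{proof}

\begin{remark}
The proof applies at almost every point where $\nabla F$ has rank two. So for every blow-up limit $F$ there is a nonempty open set on which the rescaled solutions converge in $C^2_{\rm loc}$ and $\nabla F$ has rank two, and $\nabla F$ has rank at most one almost everywhere outside this set.
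\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:range}]
By Lemma \ref{lem:models}, all three models have solutions, and each of these solves \eqref{eq:AT}. By Theorem \ref{thm:main}, its range contains a disc. A convex combination of finitely many hard classifiers has finite range.
\end{proof}

\section{Conclusion and future works}\label{sec:conclusion}

We have shown that at a nondegenerate triple point the robust counterpart of the Bayes classifier is not a partition, even if one allows countably many mixed labels. It contains a smoothly randomized region governed by the elliptic system \eqref{eq:system}. A parametric family that contains an exact solution must therefore be able to output a continuum of probability vectors.

Our argument locates this region by compactness. It gives no explicit value of $c$ and does not describe the solution everywhere. One would like to know whether the local minimizer of \eqref{eq:TV} is unique, whether its range is dense in $\Tri$, and how regular the free boundary of the smooth region is. Another question concerns other norms. We used the curvature of the Euclidean ball through \eqref{eq:growth} and \eqref{eq:inside}. For $\ell^\infty$ perturbations these estimates fail, and we do not know whether a continuum of values is still forced.

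\appendix
\section{Comparison of the three models}

The next lemma is a variant, for absolutely continuous data and every budget, of results in \cite{GJK,PJ}. We include the short proof.

\begin{lemma}\label{lem:models}
Let the $\mu_i$ be absolutely continuous and let $\eps>0$. The closed-ball and DRO models have solutions, and each of these solutions also solves \eqref{eq:AT}.
\end{lemma}

\begin{proof}
Let $\bar g_i(x):=\inf_{\overline B_\eps(x)}f_i$, and let $\overline R_\eps$ be the closed-ball risk. The function $\bar g_i$ is universally measurable, and for each $t>0$ there is a universally measurable choice of $y(x)\in\overline B_\eps(x)$ with $f_i(y(x))\le\bar g_i(x)+t$ \cite[Propositions 7.47 and 7.50]{BerS}. Hence the DRO objective equals $\overline R_\eps$.

Clearly $R_\eps^o\le\overline R_\eps$. For $0<t<1$, the infimum of $f_i(t\,\cdot)$ over $\overline B_\eps(x)$ is at least $g_i(tx)$. Dilations are continuous in $L^1$, so $\limsup_{t\uparrow1}\overline R_\eps(f(t\,\cdot))\le R_\eps^o(f)$. The two risks therefore have the same infimum, and every minimizer of $\overline R_\eps$ minimizes $R_\eps^o$.

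For existence, take a minimizing sequence $f^n$ for $\overline R_\eps$. By weak compactness and Mazur's lemma, some convex combinations of the tails of $(\bar g^n)$ converge, $\mu_i$-almost everywhere in the $i$-th component. The componentwise lower limit of the same combinations of the $f^n$ belongs to $\F$, and its infima over closed balls dominate those limits. So it is a minimizer.
\end{proof}

\end{document}
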